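# TILT STABILITY IN NONLINEAR PROGRAMMING AND THE LIMITS OF EXTENDED FORMULATIONS

Claude

*Autonomous unpublished manuscript*

We ask how far the second-order theory of tilt stability for $C^2$ nonlinear programs can be improved if a program may be replaced, locally, by an exact $C^2$ formulation with additional variables. Under the constant rank constraint qualification, we prove that a point is a tilt-stable minimizer if and only if some such formulation satisfies linear independence and the strong second-order sufficient condition (SSOSC). We determine the number of constraints needed, up to a factor of twice the original number; it can be exponential. For a linear program with $n+1$ variables and $2n$ constraints, the smallest convex formulation satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) and SSOSC has exactly $2^n$ variables. Finally, we give a tilt-stable convex program in four variables, with a Slater point, for which every tilt-stable formulation satisfying MFCQ has a critical multiplier and loses tilt stability under a flat perturbation.

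*Keywords:* variational analysis, tilt stability, strong regularity, extended formulations, critical multipliers

*Classification:* 49J52, 90C30, 90C31

## 1. INTRODUCTION

Stability results in optimization involve two kinds of properties. Some, such as the *tilt stability* of Poliquin and Rockafellar [18], depend only on the objective and the feasible set. Others, such as constraint qualifications and Robinson's *strong regularity* [21] of the Karush–Kuhn–Tucker (KKT) system, depend on how the problem is written. A gap between properties of the two kinds may therefore be caused by a poor formulation.

Our starting point is the paper of Mordukhovich and Outrata [15] on nonlinear programs with $C^2$ data, which contains the following three results.

- **(A)** Under the Linear Independence Constraint Qualification (LICQ), tilt stability of a local minimizer is equivalent to the Strong Second-Order Sufficient Condition (SSOSC) and to strong regularity [15, Corollary 3.7]. This was first shown in [16].
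- **(B)** Under the Mangasarian–Fromovitz and Constant Rank Constraint Qualifications (MFCQ and CRCQ), SSOSC implies tilt stability [15, Theorem 3.5].
- **(C)** Under MFCQ and CRCQ, tilt stability implies an error bound for the canonically perturbed KKT system at every multiplier [15, Theorem 3.6].

Much has been added since. The converse of (B) is false [14], while (B) itself holds under metric subregularity alone [3]; see [1] for a recent abstract treatment of SSOSC. Gfrerer and Mordukhovich [7, Theorem 7.7] characterized tilt stability under CRCQ, and this was extended to relaxed CRCQ in [4]. They also showed that, under MFCQ alone, the first two derivatives of the data do not determine tilt stability [7, Example 8.5]. Mordukhovich and Sarabi [17] observed that tilt stability need not exclude critical multipliers.

All these results concern a program in a *given* formulation. They leave open whether the gaps disappear when constraints are rewritten or variables are added. We study this question for arbitrary exact local $C^2$ reformulations, which we call *extensions*, and prove the following.

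1. Under CRCQ, statement (A) holds up to extension: a point is tilt-stable exactly when some extension satisfies LICQ and SSOSC (Theorem 3.2). If the program has $s$ constraints and its critical cone has $k$ extreme rays modulo its lineality space, then the best such extension has between $k$ and $2sk$ constraints. In fixed dimension $n\ge3$ the worst case is of exact order $s^{\lfloor (n-1)/2\rfloor}$ (Theorem 3.3).
2. The converse of (B) is thus true up to extension, but its price can be exponential even for a linear program, if convexity is to be kept (Theorem 3.4).
3. Under MFCQ alone, neither (A), nor the converse of (B), nor (C) can be recovered by passing to a tilt-stable extension satisfying MFCQ, whatever its size. For the program in Theorem 3.5, no condition on the derivatives of such an extension at the reference point can certify tilt stability.

The closest earlier work on reformulation that we know is the following. Lu [13] showed that a set satisfying CRCQ can be redescribed, in the same variables, so that MFCQ holds. Kaibel and Walter [10] studied the size of simple extensions of polytopes, which is a linear analogue of requiring LICQ. Levin, Kileel, and Boumal [12] studied how smooth parametrizations, including squared variables, affect stationary points. Borrowed techniques are credited where they are used.

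Section 2 defines extensions and collects preliminaries. Section 3 contains the main results, Section 4 gives three examples, and Section 5 lists open questions.

## 2. EXTENSIONS AND PRELIMINARIES FROM TILT STABILITY

Consider the program
$$\text{minimize } f_0(x)\quad\text{subject to}\quad q_i(x)\le0,\quad i=1,\dots,s,\tag{2.1}$$
with data of class $C^2$ around a feasible point $\bar x\in\mathbb R^n$. Since the analysis is local, we assume that all constraints are active at $\bar x$. Let $\Gamma$ be the feasible set, $f:=f_0+\delta_\Gamma$, and $\mathcal L(x,\lambda):=f_0(x)+\langle\lambda,q(x)\rangle$. Put
$$a_i:=\nabla q_i(\bar x),\qquad T:=\{d\mid\langle a_i,d\rangle\le0\ \text{for all } i\},\qquad K:=T\cap\{\nabla f_0(\bar x)\}^\perp,$$
$$\Lambda:=\{\lambda\ge0\mid\nabla_x\mathcal L(\bar x,\lambda)=0\}.$$

LICQ means that the $a_i$ are linearly independent. MFCQ means that some $d$ has $\langle a_i,d\rangle<0$ for all $i$. CRCQ means that each subfamily of $\{\nabla q_i(x)\}$ has constant rank for $x$ near $\bar x$. We say that SSOSC holds if $\Lambda\ne\emptyset$ and, for every $\lambda\in\Lambda$, the matrix $\nabla^2_{xx}\mathcal L(\bar x,\lambda)$ is positive definite on
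$$\{d\mid\langle a_i,d\rangle=0\text{ whenever }\lambda_i>0\}.$$

The point $\bar x$ is *tilt-stable* if, for some closed ball $W$ centered at $\bar x$ and all small $p$, the function $f-\langle p,\cdot\rangle$ has a unique minimizer $\sigma(p)$ over $W$, where $\sigma$ is Lipschitzian and $\sigma(0)=\bar x$. The *KKT error bound* of statement (C) holds at $\bar\lambda\in\Lambda$ if, for some $\ell\geq 0$,
$$\operatorname{dist}\big((x,\lambda),\{\bar x\}\times\Lambda\big)\le\ell\|(a,b)\|\tag{2.2}$$
whenever $(x,\lambda,a,b)$ is near $(\bar x,\bar\lambda,0,0)$, $a=\nabla_x\mathcal L(x,\lambda)$, and $q(x)+b\in N_{\mathbb R^s_+}(\lambda)$.

We use three known facts about tilt stability.

**(T1)** ([6, Theorem 3.3]; see also [3, Theorem 3.2].) Let MFCQ hold and let $\bar x$ be tilt-stable. Then there are $\kappa>0$, neighborhoods $U$ of $\bar x$ and $V$ of $0$, and a Lipschitzian map $\vartheta\colon V\to U$ with $\vartheta(0)=\bar x$ such that $(\partial f)^{-1}(v)\cap U=\{\vartheta(v)\}$ and
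$$f(x)\ge f(\vartheta(v))+\langle v,x-\vartheta(v)\rangle+\kappa\|x-\vartheta(v)\|^2\quad\text{for all }x\in U,\ v\in V.$$

**(T2)** ([3].) MFCQ and SSOSC imply tilt stability.

**(T3)** ([7, Theorem 7.7].) If CRCQ holds and $\bar x$ is tilt-stable, then $\Lambda\neq\emptyset$ and $\nabla^2_{xx}\mathcal L(\bar x,\lambda)$ is positive definite on $\operatorname{span}K$ for every $\lambda\in\Lambda$.

**Definition 2.1. (extensions)** Consider a $C^2$ program
$$\text{minimize } F(z)\quad\text{subject to}\quad G_j(z)\le0,\quad j=1,\dots,\nu,\tag{2.3}$$
with feasible set $Z\subset\mathbb R^N$, a point $\bar z$ with $G(\bar z)=0$, and a $C^2$ map $\Phi$ with $\Phi(\bar z)=\bar x$. These data form an EXTENSION of (2.1) at $\bar x$ if the following hold.

- **(E1)** $\Phi(z)\in\Gamma$ and $F(z)\ge f_0(\Phi(z))$ for all $z\in Z$ near $\bar z$.
- **(E2)** Each $x\in\Gamma$ near $\bar x$ has a preimage $\chi(x)\in Z$ under $\Phi$ with $F(\chi(x))=f_0(x)$. Moreover, $\chi(\bar x)=\bar z$ and $\chi(x)\to\bar z$ as $x\to\bar x$.

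The extension is *regular* if LICQ and SSOSC hold at $\bar z$, and *strongly stable* if MFCQ and SSOSC hold at $\bar z$. It is *tilt-stable* if MFCQ holds at $\bar z$ and $\bar z$ is tilt-stable. It is *convex* if $F$ and all $G_j$ are convex and $\Phi$ is affine.

Thus $f$ is locally obtained from (2.3) by minimizing over the fibers of $\Phi$. The definition covers changes of variables, new descriptions of $\Gamma$, auxiliary variables, and squared variables. Equality constraints with linearly independent gradients can be eliminated by the implicit function theorem. An extension of an extension is again an extension.

The first two names refer to the stability notions of Robinson [21] and Kojima [11]. Regular extensions are strongly stable, and strongly stable extensions are tilt-stable by (T2). We write $\widetilde{\mathcal L},\widetilde\Lambda,\widetilde K$ for the Lagrangian, the multiplier set, and the critical cone of (2.3).

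**Lemma 2.2. (descent of tilt stability)** If (2.1) has a tilt-stable extension, then $\bar x$ is tilt-stable. Moreover, $z(p):=\chi(\sigma(p))$ is Lipschitzian near $0$ and satisfies
$$\nabla\Phi(z(p))^Tp\in\partial(F+\delta_Z)(z(p)).$$
There is also $c>0$ such that, for all small $p$ and all $x\in\Gamma$ near $\bar x$,
$$c\|\chi(x)-z(p)\|^2\le f_0(x)-f_0(\sigma(p))-\langle p,x-\sigma(p)\rangle.\tag{2.4}$$

Proof. Apply (T1) to (2.3). Let $B\subset U$ be a small closed ball centered at $\bar z$ on which (E1) holds, and let $W$ be a closed ball centered at $\bar x$ with $\chi(\Gamma\cap W)\subset B$.

For small $p$, the map $z\mapsto\vartheta(\nabla\Phi(z)^Tp)$ sends $B$ into itself with Lipschitz constant at most $1/2$. Its fixed point $z(p)$ is therefore Lipschitzian in $p$, and $z(0)=\bar z$. Put $\sigma(p):=\Phi(z(p))$.

For small $p$, the error in linearizing $\langle p,\Phi\rangle$ at $z(p)$ is at most $\frac\kappa2\|\cdot-z(p)\|^2$ on $B$. Hence (T1) gives, for $x\in\Gamma\cap W$,
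$$f_0(x)=F(\chi(x))\ge F(z(p))+\langle p,x-\sigma(p)\rangle+\tfrac\kappa2\|\chi(x)-z(p)\|^2.$$
Since $F(z(p))\ge f_0(\sigma(p))$, this is (2.4). Taking $x=\sigma(p)$ shows that $z(p)=\chi(\sigma(p))$. Inequality (2.4) also shows that $\sigma(p)$ is the unique minimizer of $f-\langle p,\cdot\rangle$ over $W$. □

The next lemma records what remains of (T3) without CRCQ.

**Lemma 2.3. (one good multiplier under MFCQ)** If MFCQ holds and $\bar x$ is tilt-stable, then $\nabla^2_{xx}\mathcal L(\bar x,\lambda)$ is positive definite on $\operatorname{span}K$ for some $\lambda\in\Lambda$.

Proof. The function $f$ is fully amenable at $\bar x$. By [22, Theorems 13.14 and 13.40], its second subderivative at $\bar x$ for $0$ is
$$\omega(d)=\delta_K(d)+\max_{\lambda\in\Lambda}\langle d,\nabla^2_{xx}\mathcal L(\bar x,\lambda)d\rangle,$$
and $\partial f$ is proto-differentiable there with derivative $\partial(\frac12\omega)$.

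By (T1), $\partial f$ is strongly monotone near $(\bar x,0)$. This property passes to the proto-derivative, so $\omega$ is strongly convex. Since $\Lambda$ is a polytope, $\omega$ is the maximum of finitely many quadratic forms on $K$. One of them coincides with $\omega$ on a nonempty relatively open subset of $K$, and that form is positive definite on $\operatorname{span}K$. □

## 3. EXISTENCE, SIZE, AND NONEXISTENCE OF STABLE EXTENSIONS

We begin by parametrizing $\Gamma$ under CRCQ. Let $L:=\ker\nabla q(\bar x)$, and let $r_1,\dots,r_m$ generate the extreme rays of $T\cap L^\perp$. Define
$$P(\alpha,l):=l+\sum_{j=1}^m\alpha_jr_j,\qquad(\alpha,l)\in\mathbb R^m\times L,$$
so that $T=P(\mathbb R^m_+\times L)$. The following construction is a manifold version of Gordon's transfinite interpolation [8].

**Lemma 3.1. (parametrization under CRCQ)** Under CRCQ there is a $C^2$ map $\Theta$, defined near the origin of $\mathbb R^m\times L$, with $\Theta(0)=\bar x$, $\nabla\Theta(0)=P$, and the following properties.

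(a) $q_i(\Theta(\alpha,l))=0$ provided that $\alpha_j=0$ for all $j$ with $\langle a_i,r_j\rangle<0$.

(b) $\Theta(\alpha,l)\in\Gamma$ whenever $\alpha\ge0$.

(c) Let $\eta\colon T\to\mathbb R^m_+\times L$ be Lipschitzian, with $\eta(0)=0$ and $P\eta(d)=d$. Then every $x\in\Gamma$ near $\bar x$ equals $\Theta(\eta(d))$ for some $d\in T$ with $\|d\|=O(\|x-\bar x\|)$.

Proof. For $S\subset\{1,\dots,m\}$ put
$$J(S):=\{i\mid\langle a_i,r_j\rangle=0\text{ for all }j\in S\},\qquad M_S:=\{x\mid q_i(x)=0\text{ for all }i\in J(S)\}.$$
By the constant rank theorem, $M_S$ is a $C^2$ manifold near $\bar x$. Its tangent space at $\bar x$ contains $L$ and all $r_j$ with $j\in S$. Also $M_{S'}\subset M_S$ when $S'\subset S$. Let $\rho_S$ be a local $C^2$ retraction onto $M_S$.

Let $\alpha_S$ denote $\alpha$ with the entries outside $S$ replaced by zero. By induction on $|S|$ we construct $C^2$ maps $\Theta_S$ into $M_S$ that depend only on $(\alpha_S,l)$ and satisfy
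$$\Theta_S(0)=\bar x,\qquad\nabla\Theta_S(0)(\alpha,l)=P(\alpha_S,l),\qquad\Theta_S(\alpha_{S'},l)=\Theta_{S'}(\alpha,l)\ \text{ for }S'\subset S.$$
Start with $\Theta_\emptyset:=\rho_\emptyset(\bar x+l)$ and $\Theta_{\{j\}}:=\rho_{\{j\}}(\Theta_\emptyset+\alpha_jr_j)$. For $|S|\ge2$ put
$$\Theta_S:=\rho_S\Big(\sum_{S'\subsetneq S}(-1)^{|S\setminus S'|+1}\Theta_{S'}\Big).$$

Suppose that $\alpha_j=0$ for some $j\in S$. For each proper subset $S'$ containing $j$, the terms indexed by $S'$ and $S'\setminus\{j\}$ cancel. Only $\Theta_{S\setminus\{j\}}\in M_S$ remains, and $\rho_S$ fixes it. This proves the third identity and hence the first. The second follows because $L$ and each coordinate axis lie in a hyperplane $\{\alpha_j=0\}$ with $j\in S$.

Set $\Theta:=\Theta_{\{1,\dots,m\}}$. Given $i$, take $S:=\{j\mid\langle a_i,r_j\rangle=0\}$. Then $i\in J(S)$, which gives (a). For small $(\alpha,l)$ with $\alpha\ge0$, the mean value theorem now gives
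$$q_i(\Theta(\alpha,l))=\sum_{j\notin S}\alpha_j\big(\langle a_i,r_j\rangle+o(1)\big)\le0,$$
which is (b).

To prove (c), let $\Pi$ be the projector onto $T$ and define
$$h(d):=\Theta(\eta(\Pi d))+d-\Pi d.$$
The map $h(d)-\bar x-d=(\Theta-\bar x-P)(\eta(\Pi d))$ has an arbitrarily small Lipschitz constant on small balls around $0$. Hence $h$ is a bi-Lipschitzian homeomorphism between neighborhoods of $0$ and $\bar x$. It remains to show that $h(d)\notin\Gamma$ for small $d\notin T$.

Write $w:=d-\Pi d\neq0$ as a positive combination of linearly independent vectors $a_i$ with $\langle a_i,\Pi d\rangle=0$. The coefficients are $O(\|w\|)$. Taking the inner product with $w$ shows that one of these indices satisfies $\langle a_i,w\rangle\ge c_0\|w\|$, where $c_0>0$ does not depend on $d$. Since $\langle a_i,P\eta(\Pi d)\rangle=0$, property (a) applies to $\eta(\Pi d)$. Therefore $q_i(h(d))\ge(c_0-o(1))\|w\|>0$. □

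When $\Lambda\ne\emptyset$, the cone $K$ is a face of $T$. We then order the generators so that
$$K=L+\operatorname{cone}\{r_1,\dots,r_k\},\qquad\langle\nabla f_0(\bar x),r_j\rangle>0\ \text{ for }j>k.$$
We identify $u\in\mathbb R^k\times L$ with the element of $\mathbb R^m\times L$ whose remaining coordinates are zero.

A *section of $K$ with $g$ gates* is a map $\xi\colon\mathbb R^n\to\mathbb R^k\times L$ of the form
$$e_i=\ell_i(d,b_1^+,\dots,b_{i-1}^+),\quad b_i^+=\max\{e_i,0\}\quad(i=1,\dots,g),\qquad\xi(d)=\ell(d,b^+),\tag{3.1}$$
with $\ell_i$ and $\ell$ linear, such that $\xi(d)\in\mathbb R^k_+\times L$ and $P\xi(d)=d$ for all $d\in K$. The maximum or minimum of two quantities already computed costs one gate.

**Theorem 3.2. (tilt stability as projected strong regularity under CRCQ)** Let CRCQ hold at $\bar x$. Then the following are equivalent.

(i) The point $\bar x$ is tilt-stable.

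(ii) Program (2.1) has a regular extension at $\bar x$.

(iii) Program (2.1) has an extension with $\bar z=0$, $\nabla F(0)=0$, and $\nabla^2F(0)$ positive definite, whose constraints are nonnegativity bounds on some of the variables.

In this case $K$ has a section with at most $k(s-1)$ gates, and every section with $g$ gates yields an extension as in (iii) with $k+2g$ constraints.

Proof. Clearly (iii) implies (ii), and (ii) implies (i) by (T2) and Lemma 2.2. Assume (i).

*Step 1: sections.* Put $d_m:=d\in T$ and, for $j=m,\dots,1$,
$$\alpha_j:=\min\Big\{\frac{\langle a_i,d_j\rangle}{\langle a_i,r_j\rangle}\ \Big|\ \langle a_i,r_j\rangle<0\Big\},\qquad d_{j-1}:=d_j-\alpha_jr_j.$$
Then $\alpha_j\ge0$ and $d_{j-1}\in T$, and some $i$ satisfies $\langle a_i,d_{j-1}\rangle=0>\langle a_i,r_j\rangle$. Hence $r_j$ cannot have a positive coefficient in any representation of $d_{j-1}$ in $P(\mathbb R^m_+\times L)$. The same holds for $d_{j-2},\dots,d_0$, since $d_{j-1}$ is obtained from each of them by adding generators with nonnegative coefficients. In particular, $d_k\in K$ and $d_0\in L$.

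For $d\in K$ the first $m-k$ steps give $\alpha_j=0$. So the last $k$ steps form a section of $K$ with at most $k(s-1)$ gates.

Now let $\xi$ be any section of $K$ with $g$ gates. Define $\eta(d)$ by the coefficients $\alpha_{k+1},\dots,\alpha_m$ above together with $u=\xi(d_k)$. This map satisfies the assumptions of Lemma 3.1(c), and its component $u$ satisfies $u=\xi(Pu)$.

*Step 2: the parametrized objective.* For $u=(\alpha_1,\dots,\alpha_k,l)$ and $y=(y_{k+1},\dots,y_m)$ put
$$\Phi(u,y):=\Theta(\alpha_1,\dots,\alpha_k,y_{k+1}^2,\dots,y_m^2,l).$$
Fix $\lambda\in\Lambda$. If $\lambda_i>0$, then $a_i$ is orthogonal to $K$, so $q_i(\Theta(u))=0$ by Lemma 3.1(a). Thus $f_0(\Theta(u))=\mathcal L(\Theta(u),\lambda)$, and we get
$$f_0(\Phi(u,y))=f_0(\bar x)+Q(Pu,y)+o(\|(u,y)\|^2),$$
where
$$Q(d,y):=\tfrac12\langle d,\nabla^2_{xx}\mathcal L(\bar x,\lambda)d\rangle+\sum_{j>k}\langle\nabla f_0(\bar x),r_j\rangle y_j^2.$$
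By (T3), $Q$ is positive definite in $(d,y)\in\operatorname{span}K\times\mathbb R^{m-k}$. However, $Q(Pu,y)$ is degenerate along $\ker P$. We remove this degeneracy by a penalty that vanishes on the section.

*Step 3: the penalty.* Regard $b_i^+,b_i^-$ as independent variables. With $e_i$ given by the linear expressions in (3.1), define the quadratic forms
$$\gamma_i:=b_i^+b_i^-+(b_i^+-b_i^--e_i)^2.$$
When $d$ and the earlier gate variables vanish, $\gamma_i=(b_i^+)^2-b_i^+b_i^-+(b_i^-)^2$, which is positive definite in $(b_i^+,b_i^-)$.

If quadratic forms $A(v)$ and $B(0,v')$ are positive definite, then $A(v)+\varepsilon B(v,v')$ is positive definite for small $\varepsilon>0$, as the Schur complement shows. Applying this successively gives $\varepsilon_1,\dots,\varepsilon_g>0$ such that $Q+\sum_i\varepsilon_i\gamma_i$ is positive definite in $(d,y,b)$. Consequently $Q+C$, where
$$C(d,u,b):=\sum_{i=1}^g\varepsilon_i\gamma_i+\|u-\ell(d,b^+)\|^2,$$
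is positive definite in $(d,y,b,u)$. It remains so on the subspace $d=Pu$.

*Step 4: the extension.* With $z=(u,y,b)$, minimize
$$F(z):=f_0(\Phi(u,y))+C(Pu,u,b)\quad\text{subject to}\quad\alpha_1,\dots,\alpha_k\ge0,\quad b\ge0.$$
By Steps 2 and 3, $\nabla F(0)=0$ and $\nabla^2F(0)$ is positive definite. Condition (E1) follows from Lemma 3.1(b) and from $C\ge0$ for $b\ge0$.

For (E2), write $x=\Theta(\eta(d))$ by Lemma 3.1(c). Take $u$ from $\eta(d)$, put $y_j:=\sqrt{\alpha_j}$ for $j>k$, and put $b_i^\pm:=\max\{\pm e_i,0\}$, computed from (3.1) at $Pu$. Then every $\gamma_i$ vanishes and $u=\xi(Pu)$, so $C=0$. This point tends to $0$ as $x\to\bar x$. □

We next show that this construction is nearly optimal.

**Theorem 3.3. (size of regular extensions under CRCQ)** Let CRCQ hold at a tilt-stable point $\bar x$, and let $\nu^*$ be the least number of constraints in a regular extension. Then
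$$k\le\nu^*\le2sk.$$
For fixed $n\ge3$, the largest value of $\nu^*$ over such programs with $n$ variables and at most $s$ constraints is of exact order $s^{\lfloor(n-1)/2\rfloor}$ as $s\to\infty$. This order is attained by strongly convex quadratic programs with linear constraints satisfying MFCQ.

Proof. The upper bound $2sk$ follows from Theorem 3.2. For the lower bound, take any regular extension. We claim that
$$K=\nabla\Phi(\bar z)\widetilde K.\tag{3.2}$$

Let $d=Pu\in K$ with $u\in\mathbb R^k_+\times L$, and put $x_\tau:=\Theta(\tau u)\in\Gamma$. Then $x_\tau=\bar x+\tau d+O(\tau^2)$ and $f_0(x_\tau)-f_0(\bar x)=O(\tau^2)$. By (2.4) with $p=0$, the quotients $(\chi(x_\tau)-\bar z)/\tau$ are bounded as $\tau\downarrow0$. Any cluster point $\zeta$ lies in $\widetilde K$ and satisfies $\nabla\Phi(\bar z)\zeta=d$.

Conversely, each $\zeta\in\widetilde K$ is tangent to $Z$ by LICQ. So (E1) gives $d:=\nabla\Phi(\bar z)\zeta\in T$ and $0\le\langle\nabla f_0(\bar x),d\rangle\le\langle\nabla F(\bar z),\zeta\rangle=0$. This proves (3.2).

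Under LICQ, $\widetilde K$ is the sum of a subspace and a cone with at most $\nu$ generators. By (3.2) the subspace is mapped into $L$. Hence $k\le\nu$.

Now fix $n$. For the lower estimate of the worst case, minimize $\|x\|^2$ over the cone spanned by the polar of an $(n-1)$-dimensional cyclic polytope with $s$ vertices. Here $K$ is the whole cone, and $k$ has order $s^{\lfloor(n-1)/2\rfloor}$.

For the upper estimate we may assume $k>0$. Then $K\cap L^\perp$ is the cone over a polytope of dimension at most $n-1$ with at most $s$ facets. Take a pulling triangulation of this polytope. It is regular and uses no new vertices [5, Section 4.3]. Its number $t$ of maximal simplices is at most the number of complete flags of faces. By the upper bound theorem for flags [2], applied to the polar polytope, $t=O(s^{\lfloor(n-1)/2\rfloor})$.

Let $\alpha_j(d)$ be the coefficient of $r_j$ when $d\in K\cap L^\perp$ is written in a simplicial cone $\Delta$ of the triangulation containing it. By regularity there is a convex function $\psi=\max_\Delta\psi_\Delta$, with linear $\psi_\Delta$, whose domains of linearity are exactly these cones. For small $\varepsilon>0$ each function $\psi+\varepsilon\alpha_j$ is also convex. Denote its linear pieces by $\psi^j_\Delta$. Since $\alpha_j\geq0$, and $\alpha_j=0$ on the cones not containing $r_j$, we have
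$$\psi+\varepsilon\alpha_j=\max\Big\{\psi,\ \max_{\Delta\ni r_j}\psi^j_\Delta\Big\}.$$
Computing $\psi$ costs $t-1$ gates, and computing all $\alpha_j$ costs at most $nt$ more. Together with the orthogonal projections onto $L$ and $L^\perp$, this gives a section of $K$ with $g\le(n+1)t$ gates. Since $k\le nt$, Theorem 3.2 yields $\nu^*\le(3n+2)t$. □

The remaining two theorems concern extensions that need not satisfy LICQ. Both proofs transport a multiplier of (2.1) to the extension in the following way.

Suppose that MFCQ holds at $\bar z$, and hence at all nearby points of $Z$. By (E1), the functions
$$A_0:=f_0\circ\Phi-F,\qquad A_i:=q_i\circ\Phi\quad(i=1,\dots,s)$$
are nonpositive on $Z$ near $\bar z$. If $A_i$ vanishes at such a point $z$, then $z$ is a local maximizer of $A_i$ on $Z$. So there is $\mu^i\ge0$, complementary to $G(z)$, such that
$$E_i:=\langle\mu^i,G\rangle-A_i\quad\text{satisfies}\quad E_i(z)=0,\quad\nabla E_i(z)=0.\tag{3.3}$$
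If $A_0(z)=0$, and $\lambda\ge0$ is supported on indices with $A_i(z)=0$, then
$$\widetilde{\mathcal L}(\cdot,\mu)=\mathcal L(\Phi(\cdot),\lambda)+E_0+\sum_i\lambda_iE_i\qquad\text{for }\ \mu:=\mu^0+\sum_i\lambda_i\mu^i.\tag{3.4}$$

We apply this first to the linear program
$$\text{minimize } x_0\quad\text{subject to}\quad\pm x_i-x_0\le0,\quad i=1,\dots,n,\tag{3.5}$$
in $\mathbb R^{n+1}$. It satisfies MFCQ and CRCQ. Its solution $\bar x=0$ does not move under small tilts, so it is tilt-stable.

**Theorem 3.4. (exponential price of SSOSC for convex extensions)** The least number of variables in a convex strongly stable extension of (3.5) at $0$ is exactly $2^n$.

Proof. For the upper bound, take variables $z_\epsilon\ge0$ indexed by $\epsilon\in\{+,-\}^n$, and view $\epsilon$ as a vector of entries $\pm1$. Put $\Phi(z):=\sum_\epsilon z_\epsilon(1,\epsilon)$ and $F(z):=\sum_\epsilon z_\epsilon$. This is a convex extension satisfying LICQ. All its multipliers equal $1$, so SSOSC holds trivially.

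Now take any convex strongly stable extension. Index the constraints of (3.5) by $i\pm$ and apply (3.3) at $z=\bar z$. Each of the functions $A_0,A_{i\pm}$ is concave, so the corresponding $E_0,E_{i\pm}$ are convex. By (3.3) they are nonnegative near $\bar z$, with positive semidefinite Hessians. Define the subspaces
$$V_{i\pm}:=\ker\nabla^2E_0(\bar z)\cap\ker\nabla^2E_{i\pm}(\bar z)\cap\big\{\zeta\ \big|\ \langle\nabla G_j(\bar z),\zeta\rangle=0\text{ if }\mu^0_j+\mu^{i\pm}_j>0\big\}.$$

Let $\lambda$ have weight $\frac12$ on each of $i+$ and $i-$. Then $\mathcal L(\cdot,\lambda)\equiv0$. By (3.4), the vector $\mu:=\mu^0+\frac12(\mu^{i+}+\mu^{i-})$ belongs to $\widetilde\Lambda$, and its Lagrangian is $E_0+\frac12(E_{i+}+E_{i-})$. SSOSC at $\mu$ therefore gives
$$V_{i+}\cap V_{i-}=\{0\},\qquad i=1,\dots,n.\tag{3.6}$$

Fix a small $\tau>0$ and put $z^\epsilon:=\chi(\tau(1,\epsilon))$ and $\zeta^\epsilon:=z^\epsilon-\bar z\ne0$. We claim that $\zeta^\epsilon\in V_{i\epsilon_i}$ for every $i$. Let $\iota$ be either of the indices $0$ and $i\epsilon_i$. Then $A_\iota(z^\epsilon)=0$, so
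$$0\le E_\iota(z^\epsilon)=\langle\mu^\iota,G(z^\epsilon)\rangle\le0.$$
By convexity, $E_\iota$ vanishes on the segment $[\bar z,z^\epsilon]$. Hence $\nabla^2E_\iota(\bar z)\zeta^\epsilon=0$. On this segment we also have $\langle\mu^\iota,G\rangle=A_\iota\ge0$ by concavity of $A_\iota$, while $G\le0$ by convexity. So every $G_j$ with $\mu^\iota_j>0$ vanishes on it. This proves the claim.

Finally, suppose that $\sum_\epsilon c_\epsilon\zeta^\epsilon=0$, and split the sum according to $\epsilon_1$. The two parts lie in $V_{1+}$ and $V_{1-}$, so both vanish by (3.6). Splitting further by $\epsilon_2,\dots,\epsilon_n$ gives $c_\epsilon\zeta^\epsilon=0$ for every $\epsilon$. Thus the $2^n$ vectors $\zeta^\epsilon$ are linearly independent, and $N\ge2^n$. □

The last step is akin to the lower bound of Pudlák and Sgall [19] for monotone dependency programs. Example 4.2 shows that convexity cannot be dropped from Theorem 3.4.

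We now show that without CRCQ there may be no strongly stable extension of any size. Consider the convex program
$$\begin{array}{ll}\text{minimize}&x_0+x_1^2+x_3^2\\ \text{subject to}&q_1(x):=x_1-x_0\le0,\quad q_2(x):=-x_1-x_0\le0,\quad q_3(x):=x_2^2-x_0\le0,\end{array}\tag{3.7}$$
which has a Slater point and so satisfies MFCQ. A function is called *flat* at $\bar z$ if it is $C^\infty$ and vanishes there together with all its derivatives.

**Theorem 3.5. (an obstruction to all extensions under MFCQ)** The origin is a tilt-stable minimizer of (3.7). Every tilt-stable extension of (3.7) at the origin has the following two properties.

(i) It has a multiplier at which both SSOSC and the KKT error bound (2.2) fail.

(ii) After a function flat at $\bar z$ is subtracted from some of its constraints, $\bar z$ is no longer tilt-stable.

In particular, (3.7) has no strongly stable extension.

Proof. *Step 1: tilt stability.* Let $\|p\|\le\frac14$. The tilted program has a solution $x$ by coercivity, and a multiplier $\lambda\ge0$ with
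$$\lambda_1+\lambda_2+\lambda_3=1-p_0,\qquad\lambda_1-\lambda_2=p_1-2x_1,\qquad2\lambda_3x_2=p_2,\qquad2x_3=p_3.$$
If $\lambda_1\lambda_2>0$, then $x_0=x_1=x_2=0$, and we can move equal weights from $\lambda_1$ and $\lambda_2$ to $\lambda_3$. So we may assume that $\lambda_1\lambda_2=0$.

If $\lambda_1>0$, then $x_1=x_0\ge0$, and hence $\lambda_1\le|p_1|$. Similarly $\lambda_2\le|p_1|$. Therefore $\lambda_3\ge\frac12$, $x_0=x_2^2$, and $|x_2|\le\frac14$. Expanding the Lagrangian gives, for all feasible $x'$,
$$f_0(x')-f_0(x)-\langle p,x'-x\rangle\ge\tfrac12\sum_{i=1}^3(x_i'-x_i)^2.$$
If $x'$ solves the program for another such tilt $p'$, then $|x_0'-x_0|\le|x_2'-x_2|$. Adding the two growth inequalities yields $\|x'-x\|^2\le2\langle p'-p,x'-x\rangle$. Thus the solution $\sigma(p)$ is unique and Lipschitzian, with $\sigma(0)=0$.

*Step 2: a Lipschitz estimate.* Fix a tilt-stable extension and put
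$$\Omega:=\{x\mid x_0=x_2^2,\ |x_1|\le x_2^2\}.$$
Each $x\in\Omega$ near $0$ equals $\sigma(p)$ for $p=(0,2x_1,2x_2,2x_3)$, with multiplier $(0,0,1)$. For this $p$ and any $x'\in\Omega$,
$$f_0(x')-f_0(x)-\langle p,x'-x\rangle=\sum_{i=1}^3(x_i'-x_i)^2.$$
By (2.4), $\chi$ is therefore Lipschitzian on $\Omega$ near $0$.

*Step 3: a direction without curvature.* For small $\theta\ge0$ and $\tau>0$ put
$$z_\theta:=\chi(0,0,0,\theta),\qquad z^\pm(\tau):=\chi(\tau^2,\pm\tau^2,\tau,\theta).$$
By Step 2, $\|z^\pm(\tau)-z_\theta\|=O(\tau)$ and $\|z^+(\tau)-z^-(\tau)\|=O(\tau^2)$. So along some sequence $\tau\downarrow0$, the two quotients $(z^\pm(\tau)-z_\theta)/\tau$ have a *common* limit $\zeta_\theta$. It satisfies $\nabla\Phi(z_\theta)\zeta_\theta=(0,0,1,0)$. Thus $\|\zeta_\theta\|$ is bounded and bounded away from zero, uniformly in $\theta$. Also $\langle\nabla G_j(z_\theta),\zeta_\theta\rangle\le0$ for all constraints active at $z_\theta$.

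The functions $A_0,A_1,A_2$ vanish at $z_\theta$, so (3.3) applies there. Moreover, $A_0$ and $A_1$ vanish at $z^+(\tau)$, and $A_2$ vanishes at $z^-(\tau)$. For each $i=0,1,2$ we thus have $A_i=0$ and $E_i\le0$ along a sequence approaching $z_\theta$ in the direction $\zeta_\theta$. Taylor expansion and (3.3) give
$$\langle\mu^i,\nabla G(z_\theta)\zeta_\theta\rangle=\langle\nabla A_i(z_\theta),\zeta_\theta\rangle=0,\qquad\langle\zeta_\theta,\nabla^2E_i(z_\theta)\zeta_\theta\rangle\le0.$$

Use (3.4) with $\lambda=(\frac12,\frac12,0)$, for which $\mathcal L(x,\lambda)=x_1^2+x_3^2$. This function has gradient $(0,0,0,2\theta)$ at $\Phi(z_\theta)$ and zero curvature in the direction $(0,0,1,0)$. We obtain $\mu_\theta\ge0$, complementary to $G(z_\theta)$, such that
$$\begin{gathered}\langle\nabla G_j(z_\theta),\zeta_\theta\rangle=0\ \text{ whenever }(\mu_\theta)_j>0,\\ \|\nabla_z\widetilde{\mathcal L}(z_\theta,\mu_\theta)\|\le c_1\theta,\qquad\langle\zeta_\theta,\nabla^2_{zz}\widetilde{\mathcal L}(z_\theta,\mu_\theta)\zeta_\theta\rangle\le c_1\theta,\end{gathered}\tag{3.8}$$
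with $c_1$ independent of $\theta$.

*Step 4: proof of (i).* For $\theta=0$, (3.8) gives $\mu_0\in\widetilde\Lambda$ and $\zeta_0\in\widetilde K\setminus\{0\}$. Consider the continuous function
$$\mu\mapsto\min\big\{\langle\zeta,\nabla^2_{zz}\widetilde{\mathcal L}(\bar z,\mu)\zeta\rangle\ \big|\ \zeta\in\widetilde K,\ \|\zeta\|=1\big\}$$
on the convex set $\widetilde\Lambda$. It is nonpositive at $\mu_0$ and, by Lemma 2.3, positive at some other point. So it vanishes at some $\mu\in\widetilde\Lambda$, where SSOSC fails.

Let $\zeta$ attain the minimum for this $\mu$. Then $\zeta$ minimizes the quadratic form over the whole polyhedral cone $\widetilde K$. Hence there is $\mu'$ with
$$\nabla^2_{zz}\widetilde{\mathcal L}(\bar z,\mu)\zeta+\nabla G(\bar z)^T\mu'=0,\qquad\mu'_j\ge0\ \text{ and }\ \mu'_j\langle\nabla G_j(\bar z),\zeta\rangle=0\ \text{ if }\mu_j=0.$$
That is, $\mu$ is a critical multiplier; cf. [9]. The pair $(\bar z+\tau\zeta,\mu+\tau\mu')$ solves the perturbed KKT system with $(a,b)=o(\tau)$. Its distance from $\{\bar z\}\times\widetilde\Lambda$ is at least $\tau$. So (2.2) fails at $\mu$.

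*Step 5: proof of (ii).* Let $\theta\downarrow0$ along a sequence of positive numbers, and put $v_\theta:=\nabla_z\widetilde{\mathcal L}(z_\theta,\mu_\theta)\to0$. By MFCQ, the vectors $\mu\ge0$ supported in the support of $\mu_\theta$ with $\nabla_z\widetilde{\mathcal L}(z_\theta,\mu)=v_\theta$ form a polytope. The last expression in (3.8) is affine in $\mu$, so we may replace $\mu_\theta$ by a vertex of this polytope and keep (3.8). The gradients $\nabla G_j(z_\theta)$ indexed by the support $J$ of $\mu_\theta$ are then linearly independent. Passing to a subsequence, we may assume that $J$ does not depend on $\theta$.

Subtract the flat function $\exp(-\|z-\bar z\|^{-2})$ from every $G_j$ with $j\notin J$. The new program still satisfies MFCQ at $\bar z$. Since $z_\theta\ne\bar z$, its active set at $z_\theta$ is exactly $J$, and $v_\theta$ is a subgradient there of its objective plus the indicator of its feasible set. By (3.8) and the implicit function theorem, there is a feasible $C^2$ curve $z(\tau)$ with $z(0)=z_\theta$, $z'(0)=\zeta_\theta$, and $G_j(z(\tau))=0$ for $j\in J$. Along this curve,
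$$F(z(\tau))-F(z_\theta)-\langle v_\theta,z(\tau)-z_\theta\rangle=\tfrac{\tau^2}2\langle\zeta_\theta,\nabla^2_{zz}\widetilde{\mathcal L}(z_\theta,\mu_\theta)\zeta_\theta\rangle+o(\tau^2).$$
If $\bar z$ were tilt-stable in the new program, then (T1) would give $2\kappa\|\zeta_\theta\|^2\le c_1\theta$ for all small $\theta$ in the sequence. This is impossible.

The final assertion follows from (i), since strongly stable extensions are tilt-stable. □

The idea of perturbing constraints to isolate an extreme multiplier, used in Step 5, goes back to Gfrerer and Mordukhovich [7]. The new ingredient is Step 3. The two boundary curves of $\Omega$ are tangent, and they remain tangent in every tilt-stable extension. This forces the degenerate multiplier $(\frac12,\frac12,0)$ to reappear.

## 4. ILLUSTRATIVE EXAMPLES

**Example 4.1. (an optimal regular extension)** The program in [15, Example 4.2] is to minimize $\frac12\|x-(1,0,-1)\|^2$ subject to
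$$\pm x_i-\tfrac12x_i^2-x_3\le0,\qquad i=1,2.$$
It violates LICQ at the solution $0$. With the substitution $x_3=\rho-\frac12\rho^2$, the constraints locally become $|x_1|\le\rho$ and $|x_2|\le\rho$. Define $\Phi$, for $\alpha_1,\alpha_2\ge0$ and $y\in\mathbb R^2$, by
$$(x_1,x_2,\rho)=\alpha_1(1,1,1)+\alpha_2(1,-1,1)+y_1^2(-1,1,1)+y_2^2(-1,-1,1).$$
Then
$$F:=f_0\circ\Phi=1+\|\alpha\|^2+2\|y\|^2+o(\|(\alpha,y)\|^2),$$
so this is a regular extension with two constraints. Since $K=\operatorname{cone}\{(1,\pm1,1)\}$, Theorem 3.3 shows that two is the minimum.

**Example 4.2. (a small nonconvex strongly stable extension)** For $n\ge2$, program (3.5) has a strongly stable extension with $n^2+1$ variables. Introduce variables $b^\pm_{ij}=b^\pm_{ji}$ for $1\le i<j\le n$, let $\Phi(x,b):=x$, and consider
$$\begin{array}{ll}\text{minimize}&x_0+\sum_{i<j}\big[\delta\,b^+_{ij}b^-_{ij}+(b^+_{ij}-b^-_{ij}-x_i-x_j)^2\big]\\[2pt] \text{subject to}&\pm x_i-x_0+\sum_{j\ne i}(b^\mp_{ij})^2\le0\quad(i=1,\dots,n),\qquad b\ge0,\end{array}$$
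where $\delta>0$ is small.

Condition (E1) and MFCQ are clear. For (E2), take $b^\pm_{ij}:=\max\{\pm(x_i+x_j),0\}$. Then the added terms in the objective vanish. Also $0\le b^\mp_{ij}\le x_0\mp x_i$, so the constraints hold near $0$.

In every multiplier, the bounds $b\ge0$ have weight zero, and the two constraints with index $i$ have a common weight $\lambda_i$, with $\sum_i\lambda_i=\frac12$. Choose $i$ with $\lambda_i\ge\frac1{2n}$. The subspace in SSOSC lies in $X_i:=\{x_0=x_i=0\}$. The Lagrangian is a quadratic form, bounded below by $R_i+\delta\sum_{j<j'}b^+_{jj'}b^-_{jj'}$, where
$$R_i:=\sum_{j<j'}(b^+_{jj'}-b^-_{jj'}-x_j-x_{j'})^2+\frac1{2n}\sum_{j\ne i}\big[(b^+_{ij})^2+(b^-_{ij})^2\big].$$
On $X_i$, the equality $R_i=0$ forces $x=0$ and $b^+=b^-$. The form $\sum b^+_{jj'}b^-_{jj'}$ is positive definite on this kernel. By Finsler's lemma, the lower bound is positive definite on $X_i$ for all small $\delta>0$. There are only $n$ choices of $i$, so one $\delta$ works for all multipliers, and SSOSC holds.

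**Example 4.3. (strong stability without a regular extension)** For $w\in\mathbb R^3$ put
$$g_1(w):=w_1^2+w_2^2+2w_3^2,\qquad g_2(w):=2w_1^2+2w_2^2+w_3^2.$$
Minimize $x_0$ subject to $g_1(w)\le x_0$ and $g_2(w)\le x_0$. MFCQ and SSOSC hold at $0$. We claim that no extension satisfying CRCQ has a tilt-stable reference point. The argument uses the piecewise linearity of directional derivatives that is familiar from [20].

Suppose otherwise. By Theorem 3.2, applied to that extension, our program has an extension as in Theorem 3.2(iii). By Lemma 2.2, as $\tau\downarrow0$ the quotient $z(\tau p)/\tau$ tends to the unique solution $\zeta$ of
$$\nabla\Phi(0)^Tp\in\nabla^2F(0)\zeta+N_Z(\zeta).$$
This solution is piecewise linear in $p$. Hence the directional derivative $\sigma'(0;\cdot)$ is piecewise linear.

For $p=(0,p')$, the $w$-component of $\sigma(p)$ is $(\partial g)^{-1}(p')$ with $g:=\max\{g_1,g_2\}$. This map is positively homogeneous, so it must itself be piecewise linear. The points with more than one preimage under a piecewise linear map form a finite union of relatively open polyhedra. Here, however, they form the circular cone $\{w\ne0\mid w_1^2+w_2^2=w_3^2\}$. This is a contradiction.

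## 5. CONCLUDING REMARKS

For $C^2$ programs we have the implications
$$\text{a regular extension exists}\ \Longrightarrow\ \text{a strongly stable extension exists}\ \Longrightarrow\ \text{tilt stability}.$$
Under CRCQ both are equivalences, by Theorem 3.2. In this sense the constant rank theory of [15] reduces to the LICQ theory of [16], at the cost given in Theorem 3.3. Under MFCQ alone both implications are strict, even for convex programs with quadratic data, by Example 4.3 and Theorem 3.5.

Statement (C) has a similar boundary. Under MFCQ alone, Lemma 2.3 and [9, Corollary 1] give the KKT error bound at *some* multiplier of a tilt-stable point. Theorem 3.5 shows that "some" cannot be improved to "every", even by passing to a tilt-stable extension.

Three questions remain open here. The first is whether the factor $2s$ in Theorem 3.3 can be replaced by a constant. The second is whether every tilt-stable program satisfying CRCQ has a nonconvex strongly stable extension of polynomial size, as (3.5) does. The third is to characterize the programs satisfying MFCQ that have a strongly stable extension at all.
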